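# Globally Optimal Sparse Cox's Regression and Model Averaging for Large-Scale Survival Data via Covariate Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global $L_0$-penalized Cox regression is NP-hard, and large-scale survival analysis therefore relies on local surrogates. This paper shows that sparsity of the covariates changes the complexity of the global problem. Suppose that each of $n$ subjects has at most $k$ nonzero covariates out of $p$. On every such data set, we match the best BIC value among models with $s$ covariates and bounded log relative risk contributions, up to any fixed additive error. The cost is $np\,k^s(s\ln np)^{O(s)}$ operations, whereas exhaustive search fits about $p^s$ models. At the same cost we sample from the BIC posterior over all models, whenever it is concentrated on such models. Neither result needs an eigenvalue condition, a signal strength condition or a correctly specified model. Under the Cox model, the estimator has the risk bound of $L_0$-penalization on every sparse design, and it has the oracle property under a separation condition alone. Under the exponential time hypothesis, the exponent of $k$ is optimal up to a constant factor, and the additive error cannot be removed even when $k=2$.

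## 1. Introduction

Trauma registries and drug safety databases record very many attributes on very many patients, but each patient has only a few of them. Kawaguchi, Suchard, Liu and Li (2017) call these sparse high-dimensional massive sample size (sHDMSS) data. Their leading example has 210,555 subjects and 125,952 binary covariates, with fewer than 1% of the entries nonzero. The covariates are diagnostic codes and their interactions, so near collinearity is to be expected.

For such data one would like to minimize an $L_0$-penalized partial likelihood such as BIC. There are two obstacles. The first is computational, since there are about $p^s$ models of size $s$. The second is that the winning model is unstable (Breiman, 1996). Averaging over models with BIC weights addresses the instability (Volinsky et al., 1997; Volinsky and Raftery, 2000), but it needs a sum over the same huge collection. Kawaguchi et al. therefore proposed a local surrogate, the broken adaptive ridge (CoxBAR). Their oracle theory assumes $p^4/n\to0$, directly or after screening, and a uniformly well-conditioned information matrix. Theory for the Cox lasso and for concave penalties also restricts the design (Bradic et al., 2011; Huang et al., 2013).

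This paper solves the two global problems themselves. Kawaguchi et al. use covariate sparsity to make each fit cheaper. We show that it also reduces the number of fits: the base of the exponential falls from the number $p$ of covariates to essentially the number $k$ of nonzero covariates per subject. The guarantee holds for every data set, however collinear. When $k$ is polylogarithmic, models with order $\ln(np)/\ln\ln(np)$ covariates can be handled in polynomial time.

Best subset selection is NP-hard (Natarajan, 1995). For dense designs, exhaustive search is essentially optimal under standard conjectures (Gupte and Vaikuntanathan, 2021), and it is hard even to attain its statistical risk with a sparse estimator (Zhang et al., 2014). The closest positive results concern least squares. They assume a tree-structured or banded covariance matrix (Das and Kempe, 2008), a block diagonal design with a few extra columns (Del Pia et al., 2020), or a covariance matrix with few outlying eigenvalues (Kelner et al., 2023). Guarantees for sampling over models likewise use restricted eigenvalue or isometry conditions (Yang et al., 2016; Kumar et al., 2025). A design with $k=2$ need have none of these properties. Its Gram matrix can be completely dense, and the risk sets of the Cox model couple even those covariates that never occur together.

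Our construction builds on three earlier ideas. Searching over small connected sets of covariates is the principle of graphlet screening (Jin et al., 2014). Growing a set by the few coordinates that have large leverage on a low-dimensional subspace appears in Kelner et al. (2023). Replacing part of an optimal solution by one of many equally good candidates is familiar from parameterized approximation (Marx, 2008). The new ingredient is a pair of inequalities, Lemmas A.3 and A.4, showing that gains in partial likelihood are nearly additive over suitable clusters of covariates. Their errors are proportional to the gains and involve no eigenvalue.

Section 2 states the results and describes the algorithm, and Section 3 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Global $L_0$-penalized Cox's regression and its properties

#### 2.1.1 The estimator

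The data are $(t_i,\delta_i,x_i)$, $i=1,\dots,n$, with observed time $t_i$, failure indicator $\delta_i$ and covariates $x_i\in\mathbb R^p$. We delete zero columns and scale the others so that $\max_i|x_{ij}|=1$. The only condition on the design is the following.

**(C1)** Each $x_i$ has at most $k$ nonzero entries, where $1\le k\le p$.

The index $f$ runs over the subjects with $\delta_f=1$, and $R_f=\{i:t_i\ge t_f\}$ is the risk set. Put
$$\pi_{f,\beta}(i)=\frac{1\{i\in R_f\}\exp(x_i^\top\beta)}{\sum_{i'\in R_f}\exp(x_{i'}^\top\beta)},\qquad l(\beta)=\sum_f\ln\pi_{f,\beta}(f).$$
Thus $l$ is the log-partial likelihood, with Breslow's convention for ties. For $\lambda\ge0$, the objective is
$$F(\beta)=-2l(\beta)+\lambda\|\beta\|_0 .$$

Fix $M\in(0,\infty]$. For a model $S\subseteq\{1,\dots,p\}$, define
$$\Theta_S=\{\beta:\operatorname{supp}\beta\subseteq S,\ \|\beta\|_\infty\le M\},\qquad l(S)=\sup_{\Theta_S}l,\qquad \mathrm{IC}(S)=-2l(S)+\lambda|S|.$$
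Ordinary BIC is the case $M=\infty$, $\lambda=\ln n$. We measure the size of the effects by
$$\rho(\beta)=\max_i\sum_j|x_{ij}\beta_j|,$$
the largest total contribution to the log relative risk of one subject. Write $\Theta_S(B)=\{\beta\in\Theta_S:\rho(\beta)\le B\}$ and $l_B(S)=\max_{\Theta_S(B)}l$.

The estimator $\hat\beta$ is the output of the deterministic algorithm in Section 2.2. Its inputs are a model size $s\ge1$, a bound $B>0$ and a tolerance $\eta\in(0,1]$. Let
$$\Lambda=2s(1+\lambda)e^B\ln(3np)/\eta .$$
Arithmetic operations, comparisons, elementary functions and uniform random draws have unit cost, and $c_0$ denotes an absolute constant.

**Theorem 2.1 (Global optimality).** *For every data set satisfying (C1), $\hat\beta$ is computed in at most $np\,k^s\Lambda^{c_0s}$ operations. It satisfies $\|\hat\beta\|_0\le2s$, $\|\hat\beta\|_\infty\le M$ and*
$$F(\hat\beta)\le\eta+\min\{F(\beta):\|\beta\|_0\le s,\ \|\beta\|_\infty\le M,\ \rho(\beta)\le B\}.$$

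Call $S$ *regular* if $|S|\le s$ and $l_B(S)=l(S)$. If a minimizer of IC is regular, the support of $\hat\beta$ is within $\eta$ of the optimum over all $2^p$ models. If that minimizer beats every other model by more than $\eta$, it is found exactly. When $M<\infty$ and $B=M\min(k,s)$, every model of size at most $s$ is regular.

**Remark 2.1.** For fixed $s,B,\eta$ and a logarithmic penalty, the cost is $np\,k^s$ up to logarithmic factors. If $k$, $\lambda$, $e^B$ and $1/\eta$ are polylogarithmic in $np$, the cost is polynomial for $s=O\{\ln(np)/\ln\ln(np)\}$.

#### 2.1.2 Model averaging and grouping

The BIC posterior is the distribution $\Pi(S)\propto\exp\{-\mathrm{IC}(S)/2\}$ on all $2^p$ models. It gives identical covariates the same inclusion probability. It is also stable: if a perturbation of the data changes every IC value by at most $a$, then every probability changes by a factor of at most $e^a$. Under collinearity, however, $\Pi$ may have many separated modes, which obstruct local Markov chains.

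**Theorem 2.2 (Posterior sampling).** *Assume (C1) and take $\eta=1$. Suppose that $\Pi$ gives probability $1-\alpha\ge1/2$ to the regular models. After $np\,k^s\Lambda^{c_0s}$ preliminary operations, for any $\zeta\in(0,1)$, one can draw a model whose law is within $\alpha+\zeta$ of $\Pi$ in total variation. Each independent draw takes at most $n\,k^s\Lambda^{c_0s}\ln^2(3/\zeta)$ operations.*

By Hoeffding's inequality, $O\{\zeta^{-2}\ln(np)\}$ draws give all $p$ inclusion probabilities to within $\alpha+2\zeta$, with probability at least $1-1/n$.

#### 2.1.3 Oracle properties and selection of the tuning parameter

We now assume a model, working conditionally on the covariates and the censoring times.

**(C2)** The survival times are independent with hazards $h_0(t)\exp(x_i^\top\beta_0)$. The support $S_0$ of $\beta_0$ has size $s_0\ge1$, and $\|\beta_0\|_\infty\le M$ with $1\le M<\infty$.

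The loss is the squared Hellinger distance summed over the failures,
$$H(\beta)=\sum_f\Big[1-\sum_i\{\pi_{f,\beta}(i)\pi_{f,\beta_0}(i)\}^{1/2}\Big].$$
It controls the usual quadratic loss. With $I=-\nabla^2l(0)$, if all $|x_i^\top\beta|$ and $|x_i^\top\beta_0|$ are at most $B'$, then
$$H(\beta)\ge\tfrac18e^{-6B'}(\beta-\beta_0)^\top I(\beta-\beta_0).\tag{1}$$

**Theorem 2.3 (Oracle properties).** *Assume (C1), (C2), $n\ge2$, $s\ge s_0$ and $B\ge\rho(\beta_0)$. Put $w=2\ln(5Mn^2p)+2$. The following hold on an event of probability at least $1-2/n$.*

*(a) If $\lambda\ge4w$, then $\|\hat\beta\|_0\le2s_0$, $H(\hat\beta)\le\lambda s_0/2$ and $\Pi(|S|\ge4s_0)\le1/n$.*

*(b) If $\lambda\ge4w(s_0+1)$, then $\|\hat\beta\|_0\le s_0$. If in addition*
$$H(\beta)\ge\tfrac{\lambda}{2}\,|S_0\setminus\operatorname{supp}\beta|\quad\text{whenever }\|\beta\|_0\le s_0\text{ and }\|\beta\|_\infty\le M,\tag{2}$$
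*then $\operatorname{supp}\hat\beta=S_0$ and $\Pi(S_0)\ge1-1/n$.*

With $\lambda=4w$ and fixed $M$, part (a) gives a loss per failure of order $s_0\ln(np)/d$, where $d$ is the number of failures. Events and covariates may be arbitrarily rare. Part (a) also shows that Theorem 2.2 applies with $\alpha\le1/n$ when $s\ge4s_0$ and $B=M\min(k,s)$.

In part (b), refitting the selected model gives the oracle estimator itself. The pre-specified value $\lambda=4w(s+1)$ is admissible, so no tuning search is needed. Condition (2) compares the truth only with models that are no larger. It is the partial likelihood analogue of the degree of separation of Shen et al. (2012). The separation we require, of order $s_0\ln(np)$ per omitted covariate, is within a factor $s_0$ of their necessary order $\ln p$ when $n$ is polynomial in $p$.

### 2.2 Implementation for sparse covariates

The algorithm uses the constants
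$$\kappa=e^{8B},\quad \epsilon=\frac{\eta}{24s^2(1+\lambda)},\quad \tau=\frac{\eta}{16s},\quad \theta=\frac{\epsilon}{2\kappa^2s^{3/2}},\quad L=\Big\lceil\frac{72ks^3\kappa^3}{\epsilon}\Big\rceil .$$

#### 2.2.1 Clusters of covariates

Let $z_{ii'}=x_i-x_{i'}$ and $\omega_{ii'}(\beta)=\frac12\sum_f\pi_{f,\beta}(i)\pi_{f,\beta}(i')$, and write $\omega_{ii'}=\omega_{ii'}(0)$. Then
$$-\nabla^2l(\beta)=\sum_{i,i'}\omega_{ii'}(\beta)\,z_{ii'}z_{ii'}^\top.\tag{3}$$
This matrix is dense, but each term involves at most $2k$ covariates. For a set $T$ of covariates, define the leverage of subject $i$ and the neighbourhood of $T$ by
$$h_T(i)=2\sum_{i'}\omega_{ii'}\,z_{ii',T}^\top I_{TT}^{+}z_{ii',T},\qquad N(T)=\Big\{j\notin T:\sum_{i:\,x_{ij}\ne0}h_T(i)>\theta^2\Big\}.$$
Here $+$ denotes the pseudo-inverse, and $N(\emptyset)=\emptyset$. A *cluster* is a nonempty set that can be ordered as $j_1,\dots,j_r$ with $j_{a+1}\in N(\{j_1,\dots,j_a\})$ for all $1\le a<r$. In particular, every singleton is a cluster.

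#### 2.2.2 The search tree

The nodes of the search are sets $T$ with $|T|\le s$, and the root is $\emptyset$. Each node is processed once, as follows.

1. **Fit.** Find $b_T\in\Theta_T(B)$ with $l(b_T)\ge l_B(T)-\tau$. Put $G(u)=l(b_T+u)-l(b_T)$. If $|T|=s$, the node has no children and its processing ends.

2. **Score.** For each cluster $C$ disjoint from $T$ with $|C|\le s-|T|$, find $u_C\in\Theta_C(B)$ that maximizes $G$ to within $\tau$ and has $G(u_C)\ge0$. The *gain* of $C$ is $g(C)=G(u_C)+\tau$.

3. **Pool.** Separately for each size $r\le s-|T|$, scan these clusters in order of decreasing gain. Keep a cluster if it is disjoint from those already kept, and stop when $L$ have been kept or the list ends. The kept clusters form the pool $\mathcal P_r$. Mark their covariates.

4. **Thin.** Let $\mathcal F_r$ consist of the scored clusters of size $r$ that contain no covariate marked for this $r$. If it is nonempty, put
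$$Z_r=\sum_{C\in\mathcal F_r}e^{g(C)},\qquad \mu_r(C)=e^{g(C)}/Z_r\quad(C\in\mathcal F_r).$$
If some $j$ has $\mu_r(j\in C)>1/L$, mark it and update $\mathcal F_r,Z_r,\mu_r$. Repeat until there is no such $j$, or $\mathcal F_r$ is empty, or $\lceil Ls\ln p\rceil$ rounds have been made. From now on $\mathcal F_r,Z_r,\mu_r$ denote the final values. Call $r$ *live* if $\mathcal F_r\ne\emptyset$.

5. **Branch.** The *shortlist* of $T$ consists of $N(T)$ and all covariates marked for any $r$. The children of $T$ are the sets $T\cup\{j\}$ with $j$ on the shortlist.

#### 2.2.3 The estimator and the sampler

At each node $T$, form all vectors $b_T+\sum_Cu_C$, where the sum is over at most $s-|T|+1$ pairwise disjoint pool members of total size at most $2s-|T|$. The empty sum is allowed. The estimator $\hat\beta$ minimizes $F$ among these candidates over all nodes.

The sampler is an independence Metropolis–Hastings chain on models of size at most $s$. Its target weights are $\exp\{l_B(S)-\lambda|S|/2\}$. To make a proposal, first choose a node $T$ uniformly. Next choose uniformly a possibly empty sequence $(r_1,\dots,r_m)$ of live sizes with sum at most $s-|T|$. Finally draw $C_a\sim\mu_{r_a}$ independently. If these clusters are disjoint, propose $T\cup C_1\cup\dots\cup C_m$. Otherwise the chain stays where it is.

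### 2.3 Computational lower bounds

The randomized exponential time hypothesis (ETH) states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{\gamma m})$ (Impagliazzo et al., 2001).

Consider the following statistical task. The covariates are binary, there is no censoring, and (C2) holds with $M=1$, $\rho(\beta_0)\le1$ and known $s_0=s$. From the covariates and the order of the failures, one must return, with probability at least $2/3$, a vector $\beta$ such that
$$\|\beta\|_0\le s\quad\text{and}\quad H(\beta)\le\{s\ln(np)\}^3.\tag{4}$$
By Theorem 2.3 with $\lambda=4w(s+1)$, any algorithm with the guarantee of Theorem 2.1 solves this task for large $n$. Ours uses $\phi(s)k^s(np)^2$ operations for some function $\phi$.

**Theorem 2.4 (Lower bounds).** *Assume the randomized ETH.*

*(a) There is $c>0$ such that, for every function $\phi$ and constant $A$, task (4) cannot be solved in time $\phi(s)k^{cs}(np)^A$. Nor can it be solved in time $2^{cs}(np)^A$ when $k\le16$.*

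*(b) No deterministic algorithm finds a model within $1/n$ of the minimum of IC in time $\phi(s)(np)^{o(s)}$, where $\lambda$ is part of the input. This holds even for binary covariates with $k=2$ and $M=\ln2$, when every minimizer is known to have size $s$.*

Thus the factor $k^s$ is necessary up to a constant in the exponent, even for statistical purposes on correctly specified data. Exact minimization is essentially as hard for $k=2$ as for dense designs, although fixed additive accuracy and posterior sampling are tractable.

## 3. Discussion

For sparse covariates, the cost of $L_0$-penalized Cox regression is governed by the number of attributes per subject rather than by the number of attributes in the database. This holds for the global optimum and for the model average, with no condition on collinearity. The optimality and sampling arguments do not use the nesting of the risk sets. They therefore also cover stratified and left-truncated data, with $n^2$ in place of $n$ in the operation counts.

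These are worst-case complexity results. We have not optimized $c_0$ and report no numerical work. The stated constants do not make the algorithm a practical replacement for CoxBAR when dozens of covariates are selected. Theorem 2.4 shows that, for models of growing size, any polynomial-time method that returns an equally small model must rely on further assumptions. It places no restriction on methods that return only predictions.

## A. Supplementary Material

### A.1 Proof of Theorem 2.1

The proof rests on five lemmas. Write $\|v\|^2=v^\top Iv$; this seminorm may be degenerate. If $\rho(\beta)\le2B$, then $\pi_{f,\beta}/\pi_{f,0}\in[e^{-4B},e^{4B}]$ on $R_f$. Hence
$$\kappa^{-1}\omega_{ii'}\le\omega_{ii'}(\beta)\le\kappa\,\omega_{ii'}.\tag{A.1}$$

**Lemma A.1 (Neighbourhoods).** *For every set $T$, $|N(T)|\le2k|T|/\theta^2$. Suppose that $u$ is supported in $T$, that $v$ is supported in a set $C$ disjoint from $T\cup N(T)$, and that $\rho(\beta)\le2B$. Then*
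$$|u^\top\nabla^2l(\beta)v|\le\kappa\theta|C|^{1/2}\|u\|\,\|v\|.$$

**Proof.** By (3), $\sum_ih_T(i)=2\operatorname{tr}(I_{TT}^+I_{TT})\le2|T|$. So (C1) gives $\sum_j\sum_{i:x_{ij}\ne0}h_T(i)\le2k|T|$, which proves the first claim.

If $\omega_{ii'}>0$, then $z_{ii',T}$ lies in the range of $I_{TT}$, and so
$$(z_{ii'}^\top u)^2\le(z_{ii',T}^\top I_{TT}^+z_{ii',T})\|u\|^2.$$
Let $\mathcal A$ be the set of subjects with a nonzero covariate in $C$. If $z_{ii'}^\top v\ne0$, then $i$ or $i'$ lies in $\mathcal A$. Therefore
$$\sum_{i,i':\,z_{ii'}^\top v\ne0}\omega_{ii'}(z_{ii'}^\top u)^2\le\|u\|^2\sum_{i\in\mathcal A}h_T(i)\le|C|\theta^2\|u\|^2.$$
The second claim now follows from (3), (A.1) and the Cauchy–Schwarz inequality. $\square$

In the next three lemmas a node $T$ is fixed, and $b=b_T$.

**Lemma A.2 (Gains control norms).** *Let $C$ be a scored cluster, $v\in\Theta_C(B)$ and $g=g(C)$. Alternatively, let $v\in\Theta_T(B)-b$ and $g=\tau$. In both cases*
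$$G(v)\le g\quad\text{and}\quad\|v\|^2\le4\kappa\{2g-G(v)\}.$$
*In particular, $\|u_C\|^2\le8\kappa g(C)$.*

**Proof.** In both cases $v$ and $v/2$ are feasible, so $G(v)\le g$ and $G(v/2)\le g$. By (A.1), the function $t\mapsto G(tv)$ has second derivative at most $-\|v\|^2/\kappa$ on $[0,1]$. Thus $G(v/2)\ge G(v)/2+\|v\|^2/(8\kappa)$, which gives the second inequality. The last claim uses $G(u_C)\ge0$. $\square$

Every nonempty set $U$ has a partition into clusters $C_1,\dots,C_m$ such that
$$N(C_a)\cap C_{a'}=\emptyset\quad\text{for }a<a'.\tag{A.2}$$
To construct it, start $C_1$ from any element of $U$ and add elements of $U\cap N(C_1)$, one at a time, until none remains. Then repeat within $U\setminus C_1$.

**Lemma A.3 (Separated clusters gain little from each other).** *Let $T\subsetneq S$ with $|S|\le s$ and $S\cap N(T)=\emptyset$. Partition $S\setminus T$ as in (A.2). Then*
$$l_B(S)\le l(b)+(1+\epsilon)\Big\{\tau+\sum_{a=1}^mg(C_a)\Big\}.$$

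**Proof.** Take $\beta\in\Theta_S(B)$, and regard its restrictions as vectors in $\mathbb R^p$. Put $v_0=\beta_T-b$ and $g_0=\tau$. For $a\ge1$, put $v_a=\beta_{C_a}$ and $g_a=g(C_a)$.

Consider $\Phi(y)=G(\sum_ay_av_a)$ for $y\in[0,1]^{m+1}$. Every point $b+\sum_ay_av_a$ has $\rho\le2B$. Raising the coordinates of $y$ from 0 to 1 one at a time gives
$$G\Big(\sum_av_a\Big)-\sum_aG(v_a)\le\sum_{a<a'}\sup_y|\partial_a\partial_{a'}\Phi(y)|.$$
By Lemma A.1, the right side is at most
$$\kappa\theta s^{1/2}\sum_{a<a'}\|v_a\|\|v_{a'}\|\le\frac{\kappa\theta s^{3/2}}2\sum_a\|v_a\|^2=\frac\epsilon{4\kappa}\sum_a\|v_a\|^2.$$
Lemma A.2 now yields
$$l(\beta)-l(b)\le\sum_a\{(1-\epsilon)G(v_a)+2\epsilon g_a\}\le(1+\epsilon)\sum_ag_a.\qquad\square$$

Call a distribution on the scored clusters *spread* if $P(j\in C)\le1/L$ for every $j$. The uniform distribution on a pool with $L$ members is spread.

**Lemma A.4 (Random clusters lose little to each other).** *Draw at most $s+1$ clusters $C_a'$ independently from spread distributions, and put $u_a=u_{C_a'}$. Let $\mathcal D$ be the event that the clusters are pairwise disjoint. Then $P(\mathcal D\mid C_a')\ge1/2$ for each $a$, and*
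$$E\Big\{\sum_aG(u_a)-G\Big(\sum_au_a\Big)\,\Big|\,\mathcal D\Big\}\le\epsilon\sum_aEg(C_a').$$

**Proof.** There are at most $s^2$ pairs of clusters. Given either member of a pair, the other meets it with probability at most $s/L$. Hence
$$P(\mathcal D^c\mid C_a')\le s^3/L\le1/2.\tag{A.3}$$

Let $\Delta=\sum_aG(u_a)-G(\sum_au_a)$. Write $E_f$ and $\operatorname{Var}_f$ for the mean and variance over $i\sim\pi_{f,b}$, and reserve $E$ for the random clusters. Define
$$\xi_{f,a}(i)=\frac{\exp(x_i^\top u_a)}{E_f\exp(x^\top u_a)}\in(0,e^{2B}],\qquad\bar\xi_{f,a}=E\xi_{f,a}.$$
Then $E_f\bar\xi_{f,a}=1$ and $\Delta=\sum_f\ln E_f\prod_a\xi_{f,a}$. By $\ln y\le y-1$ and independence,
$$E\Delta\le\sum_f\Big(E_f\prod_a\bar\xi_{f,a}-1\Big).\tag{A.4}$$

The difference $\xi_{f,a}(i)-\xi_{f,a}(i')$ vanishes unless $C_a'$ meets the support of $z_{ii'}$, which has probability at most $2k/L$. Its absolute value is at most $e^{2B}\min(1,|z_{ii'}^\top u_a|)$. Consequently
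$$|\bar\xi_{f,a}(i)-\bar\xi_{f,a}(i')|\le\frac{2ke^{2B}}L\le\frac1{2s},\tag{A.5}$$
and, by the Cauchy–Schwarz inequality,
$$\{\bar\xi_{f,a}(i)-\bar\xi_{f,a}(i')\}^2\le\frac{2k\kappa}LE(z_{ii'}^\top u_a)^2.\tag{A.6}$$

Put $\sigma_f=\sum_a(\bar\xi_{f,a}-1)$. Then $E_f\sigma_f=0$, and $|\sigma_f|\le1$ by (A.5). Hence $\prod_a\bar\xi_{f,a}\le e^{\sigma_f}\le1+\sigma_f+\sigma_f^2$. Combining this with (A.4), (A.6), (A.1) and Lemma A.2 gives
$$E\Delta\le2s\sum_a\sum_f\operatorname{Var}_f(\bar\xi_{f,a})\le\frac{4sk\kappa^2}L\sum_aE\|u_a\|^2\le\frac{32sk\kappa^3}L\sum_aEg(C_a').$$

It remains to condition on $\mathcal D$. Concavity gives $G(\sum_au_a)\le\sum_a\nabla l(b)^\top u_a$, and (A.1) gives $G(u_a)\ge\nabla l(b)^\top u_a-\kappa\|u_a\|^2/2$. So $\Delta\ge-4\kappa^2\sum_ag(C_a')$ by Lemma A.2. Using (A.3), we obtain
$$E(\Delta1_{\mathcal D})=E\Delta-E(\Delta1_{\mathcal D^c})\le\frac{32sk\kappa^3+4s^3\kappa^2}L\sum_aEg(C_a')\le\frac\epsilon2\sum_aEg(C_a').$$
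Dividing by $P(\mathcal D)\ge1/2$ completes the proof. $\square$

Now fix any model $S$ with $|S|\le s$. Starting at the root, move to a child contained in $S$ for as long as possible. This ends at a node $T\subseteq S$ such that either $T=S$ or $S\setminus T$ misses the shortlist of $T$.

In the second case, partition $S\setminus T$ as in (A.2), and let $r_a=|C_a|$. No covariate of $C_a$ is marked, so $C_a\in\mathcal F_{r_a}$ and $r_a$ is live. For every live $r$, the greedy rule in step 3 implies
$$|\mathcal P_r|=L\quad\text{and}\quad\min_{\mathcal P_r}g\ge\max_{\mathcal F_r}g.\tag{A.7}$$
Let $\Gamma$ be the largest mean gain of a pool of live size. Then $g(C_a)\le\Gamma$ for every $a$.

**Lemma A.5 (Exchange).** *In this setting, draw $C_1',\dots,C_m'$ independently from spread distributions with $|C_a'|=r_a$ and $Eg(C_a')\le\Gamma$. If $\Gamma>2\lambda s$, also draw $C_0'$ independently and uniformly from a pool of live size with mean gain $\Gamma$. Let $S'$ be the union of $T$ and all the drawn clusters, and let $\beta'=b_T+\sum_au_{C_a'}$, summed over all of them. Put*
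$$Y=l(\beta')-\frac\lambda2|S'|-\sum_{a=1}^mg(C_a').$$
*On the event $\mathcal D$ that the drawn clusters are disjoint, $\beta'\in\Theta_{S'}$ and $|S'|\le2s$. Moreover,*
$$E(Y\mid\mathcal D)\ge l_B(S)-\frac\lambda2|S|-\sum_{a=1}^mg(C_a)-\frac\eta2.$$

**Proof.** Let $\chi=1\{\Gamma>2\lambda s\}$, so that $|S'|\le|S|+\chi s$. On $\mathcal D$ the summands of $\beta'$ have disjoint supports, so $\beta'\in\Theta_{S'}$.

If $\chi=1$, then $E\{g(C_0')\mid\mathcal D\}\ge E\{g(C_0')1_{\mathcal D}\}\ge\Gamma/2$. Since $G(u_C)=g(C)-\tau$, Lemma A.4 gives
$$E(Y\mid\mathcal D)\ge l(b_T)-\frac\lambda2|S|+\chi\frac{\Gamma-\lambda s}2-(s+1)(\epsilon\Gamma+\tau).$$
Lemma A.3 gives
$$l_B(S)-\sum_{a=1}^mg(C_a)\le l(b_T)+2\tau+s\epsilon\Gamma.$$
It therefore suffices to show that
$$3s\epsilon\Gamma+4s\tau-\chi\Gamma/4\le\eta/2.$$
Here $4s\tau=\eta/4$. If $\chi=1$, then $3s\epsilon\Gamma\le\Gamma/4$. If $\chi=0$, then $3s\epsilon\Gamma\le6s^2\lambda\epsilon\le\eta/4$. $\square$

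**Proof of Theorem 2.1.** *Accuracy.* Let $\beta$ be any competitor in the theorem and let $S$ be its support. If $S$ is a node, the candidate $b_S$ has $F(b_S)\le F(\beta)+2\tau$.

Otherwise apply Lemma A.5 with $C_a'$ uniform on $\mathcal P_{r_a}$. By (A.7), $g(C_a')\ge g(C_a)$ for every outcome. Some outcome in $\mathcal D$ has $Y\ge E(Y\mid\mathcal D)$, and for that outcome
$$l(\beta')-\frac\lambda2|S'|\ge l_B(S)-\frac\lambda2|S|-\frac\eta2.$$
This $\beta'$ is a candidate at node $T$, and $F(\beta')\le F(\beta)+\eta$.

*Cost.* Put
$$D=\lceil2ks/\theta^2\rceil+s(Ls+\lceil Ls\ln p\rceil)\le k\Lambda^{O(1)}.$$
By Lemma A.1, $D$ bounds the size of each shortlist and of each neighbourhood used. So there are at most $D^t$ nodes of size $t$ and at most $pD^{r-1}$ clusters of size $r$. Steps 1 and 2 therefore require $O(D^s+spD^{s-1})$ fits in all.

For each fit we use the ellipsoid method (Bubeck, 2015, Section 2.2). Consider a concave function with range $V$ on a convex body in dimension at most $s$, lying between two balls whose radii have ratio $R$. The method maximizes it to accuracy $\tau$ in $O\{s^2\ln(2R+RV/\tau)\}$ iterations. Since $\|u\|_\infty\le\rho(u)\le\|u\|_1$, we have $R\le s$ and $V\le4Bn$. Once the times are sorted, an iteration costs $O(ns+s^2)$ by cumulative summation. Thus a fit costs $n\Lambda^{O(1)}$.

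For a given $T$, all $h_T(i)$ are obtained in $O(ns^2+s^3)$ operations. One takes cumulative sums of $1$, $x_{i,T}$ and $x_{i,T}x_{i,T}^\top$ over the nested risk sets, and then cumulative sums over the failures. Computing $N(T)$ costs a further $O(nk)$, because $p\le nk$. This is needed for $O(pD^{s-1})$ sets.

Steps 3 and 4 sort the clusters of a node and make $O(D)$ passes through them, at total cost $pD^s\Lambda^{O(1)}$. Finally, there are $O\{s(D+1)^{s+1}\}$ candidates, each evaluated in $O(ns)$ operations. Since $k\le p$, the total is at most $np\,k^s\Lambda^{c_0s}$. $\square$

### A.2 Proof of Theorem 2.2

Write $W(S)=e^{l(S)-\lambda|S|/2}$, $W_B(S)=e^{l_B(S)-\lambda|S|/2}$ and $Z=\sum_SW(S)$, where the sum is over all models. Let $q(S)$ be the probability of proposing $S$, and let $N_0\le2D^s$ be the number of nodes. We first prove that
$$W_B(S)\le K\,q(S)\,Z\quad\text{for all }|S|\le s,\qquad\text{where }K=2^{s+2}(s+1)^{2s}N_0.\tag{A.8}$$

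Each node has at most $2^s$ admissible sequences of sizes. If $S$ is a node, then $q(S)\ge1/(2^sN_0)$, and (A.8) follows from $W_B(S)\le Z$. Otherwise take $T,C_1,\dots,C_m$ as before Lemma A.5. Then
$$q(S)\ge\frac1{2^sN_0}\prod_{a=1}^m\frac{e^{g(C_a)}}{Z_{r_a}}.\tag{A.9}$$

For each live $r$ there is a spread distribution $\nu_r$ on clusters of size $r$ such that
$$\nu_r(C)\le e^{g(C)}/Z_r\ \text{ for all }C,\qquad E_{\nu_r}g\le\Gamma.\tag{A.10}$$
If $\mu_r$ is spread, take $\nu_r=\mu_r$ and use (A.7). If it is not, step 4 made all $\lceil Ls\ln p\rceil$ rounds, and each round multiplied $Z_r$ by at most $1-1/L$. Before the first round there were at most $p^s$ clusters in $\mathcal F_r$, each with gain at most $\min_{\mathcal P_r}g$. Hence the final $Z_r$ is at most $\exp(\min_{\mathcal P_r}g)$, and the uniform distribution on $\mathcal P_r$ satisfies (A.10).

Apply Lemma A.5 with $C_a'\sim\nu_{r_a}$. A given model $S'$ arises from at most $(s+1)^{2s}$ outcomes in $\mathcal D$, because each of its covariates outside $T$ belongs to one of at most $s+1$ clusters. By (A.10), the probability of an outcome is at most $\prod_{a=1}^me^{g(C_a')}/Z_{r_a}$. Therefore
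$$(s+1)^{2s}Z\ge\sum_{\text{outcomes in }\mathcal D}e^{l(\beta')-\lambda|S'|/2}\ge E(e^Y1_{\mathcal D})\prod_{a=1}^mZ_{r_a}.$$
Jensen's inequality and Lemma A.5 give
$$E(e^Y1_{\mathcal D})\ge\tfrac12e^{E(Y\mid\mathcal D)}\ge\tfrac14W_B(S)\prod_{a=1}^me^{-g(C_a)}.$$
Together with (A.9), this proves (A.8).

Compute $l_B(S)$ deterministically from below to accuracy $\zeta/2$. This gives weights $\hat W$ with $e^{-\zeta/2}W_B\le\hat W\le W_B$. Let $\hat\Pi=\hat W/\hat Z$ be the resulting distribution on $\{|S|\le s\}$. Since $W_B=W$ on regular models,
$$Z/4\le e^{-\zeta/2}(1-\alpha)Z\le\hat Z\le Z.$$
It follows that $\hat\Pi\ge e^{-\zeta/2}\Pi$ on regular models. So the total variation distance between $\hat\Pi$ and $\Pi$ is at most $\alpha+\zeta/2$. It also follows from (A.8) that $\hat\Pi\le4Kq$.

We finish with the standard argument for independence samplers (Mengersen and Tweedie, 1996). The chain with weights $\hat W$ is reversible for $\hat\Pi$. It moves from $S$ to $S'$ with probability at least
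$$\min\{q(S'),\ \hat\Pi(S')q(S)/\hat\Pi(S)\}\ge\hat\Pi(S')/(4K).$$
After $\lceil4K\ln(2/\zeta)\rceil$ steps from any start, its law is therefore within $\zeta/2$ of $\hat\Pi$.

A step needs at most $s$ draws of clusters from stored tables and one fit, of cost $n\Lambda^{O(1)}\ln(3/\zeta)$. It also needs $q(S')$, which is a sum over at most $(s+1)^s$ ordered partitions of $S'$ into a node and clusters. Since $K\le k^s\Lambda^{O(s)}$, the stated cost follows. $\square$

### A.3 Proof of Theorem 2.3

We use a sequential version of the Hellinger affinity bound for likelihood ratios (Wong and Shen, 1995). Put $\Psi(\beta)=l(\beta)-l(\beta_0)+2H(\beta)$.

Under (C2) there are almost surely no tied failures. Given the past and the time of the next failure, the failing subject is drawn from the risk set with probabilities proportional to $\exp(x_i^\top\beta_0)$. For fixed $\beta$, the variable $e^{\Psi(\beta)/2}$ is a product of one factor per failure. If $a$ is the Hellinger affinity at that risk set, the factor has conditional mean $ae^{1-a}\le1$. Hence $Ee^{\Psi(\beta)/2}\le1$.

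For $|S|=m\ge1$, cover $\Theta_S$ by at most $(5Mn)^m$ points, to within $1/(4n)$ in the supremum norm. Passing from $\beta$ to its nearest point $\beta'$ changes each $\ln\pi_{f,\beta}(i)$, $i\in R_f$, by at most $m/(2n)$. It therefore changes each affinity by at most $m/(4n)$, and so $\Psi(\beta)\le\Psi(\beta')+m$.

By Markov's inequality, $P\{\Psi(\beta')>2m\ln(5Mn^2p)\}\le(5Mn^2p)^{-m}$. Summing over points and models gives at most $\sum_{m\ge1}n^{-m}\le2/n$. Outside this event,
$$\Psi(\beta)\le(w-1)\max(|S|,1)\quad\text{for all }S\text{ and }\beta\in\Theta_S.\tag{A.11}$$

Let $\hat m=\|\hat\beta\|_0$. Theorem 2.1 gives $F(\hat\beta)\le F(\beta_0)+1$, so (A.11) implies
$$2H(\hat\beta)+\frac\lambda2(\hat m-s_0)\le w\max(\hat m,1).\tag{A.12}$$
Similarly, if $|S|=m$ and $\tilde\beta$ maximizes $l$ on $\Theta_S$, then
$$\Pi(S)\le\frac{W(S)}{W(S_0)}\le\exp\Big\{w\max(m,1)-2H(\tilde\beta)-\frac\lambda2(m-s_0)\Big\}.\tag{A.13}$$

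(a) Since $w\le\lambda/4$, inequality (A.12) gives $\hat m\le2s_0$ and $H(\hat\beta)\le\lambda s_0/2$. For $m\ge4s_0$, (A.13) is at most $e^{-wm/2}\le(5n^2p)^{-m}$. Summing over these models gives at most $1/n$.

(b) If $m>s_0$, then $m\le(s_0+1)(m-s_0)$, and so $\lambda(m-s_0)/2\ge2wm$. Thus (A.12) forces $\hat m\le s_0$, and (A.13) gives $\Pi(S)\le e^{-wm}$ for $m>s_0$.

Now assume (2), and let $S\ne S_0$ have size $m\le s_0$. Then $r=|S_0\setminus S|\ge\max(1,s_0-m)$. Every $\beta\in\Theta_S$ therefore satisfies
$$2H(\beta)+\frac\lambda2(m-s_0)\ge\frac{\lambda r}2\ge2w(s_0+1).$$
By (A.12), $S$ is not the support of $\hat\beta$. By (A.13), $\Pi(S)\le e^{-w(m+1)}$. Hence
$$\Pi(S\ne S_0)\le e^{-w}+\sum_{m\ge1}p^me^{-wm}\le1/n.\qquad\square$$

*Proof of (1).* At a given failure let $y=\pi_{f,\beta}/\pi_{f,\beta_0}\ge e^{-4B'}$. The corresponding term of $H$ is $\frac12E(\sqrt y-1)^2\ge\frac12\operatorname{Var}(\sqrt y)$, with moments taken under $\pi_{f,\beta_0}$. Now use
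$$\big|\sqrt{y(i)}-\sqrt{y(i')}\big|\ge\tfrac12e^{-2B'}|z_{ii'}^\top(\beta-\beta_0)|,$$
and the fact that a variance under $\pi_{f,\beta_0}$ is at least $e^{-2B'}$ times the variance under $\pi_{f,0}$. $\square$

### A.4 Proof of Theorem 2.4

(a) Take a 3-CNF formula with $m$ clauses, and split the clauses into $s\le m$ nonempty blocks of size at most $\lceil m/s\rceil$. Create one covariate for each block and each assignment of that block's variables that satisfies its clauses. If a block has no such assignment, the formula is unsatisfiable. Otherwise form the following groups of subjects, each with a common covariate vector.

- A reference group has the zero vector.
- For each block, one group has the indicator vector of that block's covariates.
- For each Boolean variable $y$, list the blocks containing it. For each two consecutive blocks in this list, one group has ones at the covariates of the first block that set $y$ true, and at those of the second block that set $y$ false.

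There are at most $5m$ groups, $p\le s\,8^{\lceil m/s\rceil}$ and $k\le2\cdot8^{\lceil m/s\rceil}$. Put $2m^5$ subjects in each group. Simulate the order of failures with hazard 1 in the reference group and hazard 2 in every other group. This needs no knowledge of a satisfying assignment. If one exists, the data follow a Cox model in which $\beta_0$ equals $\ln2$ on the $s$ corresponding covariates, and $\rho(\beta_0)=\ln2$.

Suppose that the formula is satisfiable and that $\beta$ satisfies (4). We claim that, for large $m$, the vector $x$ of every non-reference group satisfies
$$x^\top\beta/\ln2\in(3/4,\,5/4).\tag{A.14}$$
If this fails for some group, then at each of the first $m^5$ failures $|\ln(\pi_{f,\beta}/\pi_{f,\beta_0})|\ge(\ln2)/8$ on that group or on the reference group. At these failures every group has $\pi_{f,\beta_0}$-probability at least $1/(20m)$. Hence $H(\beta)$ is at least a positive constant times $m^4$. This contradicts (4), because $s\ln(np)=O(m\ln m)$.

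Apply (A.14) first to the block groups. Since $\|\beta\|_0\le s$, each block contains exactly one nonzero coefficient, and its ratio to $\ln2$ lies in $(3/4,5/4)$. Now apply (A.14) to the groups of the third kind. Each must contain exactly one selected covariate, so the selected assignments agree on all shared variables. They therefore form a satisfying assignment, which can be checked directly.

Take $c=\gamma/7$, and assume without loss of generality that $A\ge1$. For the first bound, fix $s>7A/\gamma$. An algorithm with time $\phi(s)k^{cs}(np)^A$, stopped at that time limit, would decide 3-SAT in time $2^{3cm+3Am/s}m^{O(1)}=O(2^{\gamma m})$. For the second bound take $s=m$, so that $k\le16$ and the time is $2^{cm}m^{O(1)}$. Both contradict the randomized ETH.

(b) Under the ETH, no algorithm decides in time $\phi(s)p^{o(s)}$ whether a graph on $p$ vertices has an independent set of size $s$ (Chen et al., 2006). Given such a graph with $s\le p$, use one binary covariate per vertex, and create the following subjects.

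- For each pair of vertices, $2p^2$ subjects carry exactly those two covariates. One more such subject is added if the pair is an edge.
- For each vertex $j$, $p-\deg(j)$ subjects carry $j$ alone. Exactly one of them fails.
- Subjects with no covariates bring the total to $n=36p^8$.

All observed times are equal, and all remaining subjects are censored. Each covariate is carried by $Q=2p^2(p-1)+p\le2p^3$ subjects, and
$$l(\beta)=\sum_j\beta_j-p\ln\sum_i\exp(x_i^\top\beta).$$
On $\|\beta\|_\infty\le\ln2$ we have $\partial l/\partial\beta_j\ge1-16pQ/n>0$. So the maximizer on $\Theta_S$ equals $\ln2$ on all of $S$.

Let $t=|S|$, and let $\operatorname{ed}(S)$ be the number of edges inside $S$. Then
$$\mathrm{IC}(S)=(\lambda-2\ln2)t+2p\ln(n+V),\qquad V=Qt+p^2t(t-1)+\operatorname{ed}(S)\le3p^4.$$
Choose $\lambda=2\ln2-(2p/n)\{Q+p^2(2s-1)\}$, which is positive. Since $|n\ln(1+V/n)-V|\le V^2/(2n)\le1/8$,
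$$\Big|\frac n{2p}\{\mathrm{IC}(S)-2p\ln n\}+p^2s^2-\big\{p^2(t-s)^2+\operatorname{ed}(S)\big\}\Big|\le\frac18.$$
A model within $1/n$ of the minimum of IC is thus within $1/(2p)+1/4<1$ of the minimum of the integer $p^2(t-s)^2+\operatorname{ed}(S)$, and so attains that minimum. As $\operatorname{ed}(S)<p^2$, such a model has exactly $s$ vertices and the fewest edges among all sets of $s$ vertices. It is an independent set whenever one of size $s$ exists. Since $n$ is polynomial in $p$, the claim follows. $\square$
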